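# Successive eigenvalue relaxation: the unique safe cyclic order and its sharp convergence rate

Claude

*Autonomous unpublished manuscript*

Successive eigenvalue relaxation (SER) computes the $m$ smallest eigenvalues of a symmetric positive definite problem $Au=\lambda Bu$ by adding the residual of one Ritz vector at a time to an $m$-dimensional subspace. We determine the cyclic orders of the Ritz vectors for which it converges to these eigenvalues for every problem and every initial subspace whose Ritz values all lie below the first unwanted eigenvalue. Of the $(m-1)!$ cyclic orders, exactly one has this property: the natural order, from the smallest Ritz value to the largest. For each of the others we construct a problem, with simple eigenvalues and exact preconditioning, on which all relaxed residuals tend to zero, yet one eigenvalue is missed and another is returned twice. This disproves a convergence statement in the paper that introduced SER. For the natural order, under the same assumption on the initial subspace, we prove that the total error decays per sweep with the sharp factor of preconditioned steepest descent, up to a multiplicative constant independent of the distances between the wanted eigenvalues.

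**Keywords:** eigensolvers with preconditioning; subspace iteration; cyclic ordering; spurious Ritz values; convergence rate; multiple and clustered eigenvalues

## Prolegomena

For a symmetric positive definite linear system, the Gauss–Seidel method converges however the unknowns are numbered. Each unknown keeps its number, so a sweep through the numbers is a sweep through the unknowns.

The number of a Ritz vector is only the rank of its Ritz value, and ranks change during the iteration. A poor vector may therefore be elsewhere whenever its number is called. Can this go on for ever? The answer depends on the order in which the numbers are called.

## 1. Introduction

We consider the eigenvalue problem

$$Au=\lambda Bu \tag{1.1}$$

with symmetric positive definite $A$ and $B$ and eigenvalues $\lambda_0\le\lambda_1\le\cdots$, of which the first $m$ are wanted. The SER method was introduced by Ovtchinnikov & Xanthis (2001), hereafter OX. At step $n$ it enlarges the current subspace $I^n$ by the residual of the Ritz vector with number $k_n$, and then discards the Ritz vector with the largest Ritz value. It can be viewed as a Davidson method with a thick restart after every step (cf. Stathopoulos *et al.* 1998).

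OX give two results for initial subspaces whose Ritz values lie below $\lambda_m$. Their corollary 3.5 asserts convergence to the wanted eigenvalues whenever each number is selected infinitely often. Their theorem 4.1 gives a rate for an adaptive choice of $k_n$, which uses angles with auxiliary subspaces to keep track of the vectors already treated. In terms of

$$\xi_k=\frac1\kappa\Big(1-\frac{\lambda_k}{\lambda_m}\Big),$$

where $\kappa$ bounds the condition number of $A$, their asymptotic factor per $m$ steps is $1-\xi_k$ for a simple eigenvalue $\lambda_k$. For a cluster it contains unspecified constants depending on the cluster size.

Much more is now known about related methods. The sharp factor for single-vector preconditioned steepest descent goes back to Samokish (1958) and was established in non-asymptotic forms by Ovtchinnikov (2006a) and Neymeyr (2012). For block iterations there are sharp estimates in terms of neighbouring eigenvalues (Neymeyr & Zhou 2014) and cluster robust estimates (Ovtchinnikov 2006b; Zhou & Neymeyr 2019, 2023). Block iterations use all $m$ residuals at once, so no question of order arises. We know of no work that determines which orders make SER converge.

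In this paper we settle the question for cyclic orders, keeping the assumption of OX on the initial subspace.

- The natural order $0,1,\dots,m-1$ always converges, with an explicit contraction factor for every sweep (theorem 3.3). No auxiliary subspaces are needed.
- Its asymptotic factor per sweep for $\lambda_k$, whatever the multiplicity, is at most

$$q_k=\Big(\frac{1-\xi_k}{1+\xi_k}\Big)^2. \tag{1.2}$$

  After $l$ sweeps the total error is at most $c\,q_{m-1}^l$ times the initial one, with $c$ independent of the distances between the wanted eigenvalues (theorem 4.2). The factor $q_k$ cannot be improved (proposition 5.3).
- Every other cyclic order fails on some problem (theorem 5.5). Hence corollary 3.5 of OX is false for $m\ge3$. Their theorems 3.4 and 4.1 are not affected.

It is known that a Ritz value can converge while its Ritz vector does not approach an eigenvector (Jia & Stewart 2001). We show that SER itself can produce such a vector and preserve it indefinitely.

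## 2. Notation

The operators $A$ and $B$ act in $\mathbb R^N$, $N>m$, and are symmetric positive definite in a scalar product $[\cdot,\cdot]$. The spectrum of $A$ lies in $[\alpha_0,\alpha^0]$, where $\alpha_0>0$, and $\kappa=\alpha^0/\alpha_0$. Any preconditioner is absorbed in $A$, $B$ and the scalar product, so $\kappa=1$ corresponds to exact preconditioning. The Ritz values of (1.1) in a subspace $H$ are $\lambda_0(H)\le\lambda_1(H)\le\cdots$. The residual of a Ritz pair $(\lambda,u)$ is $Au-\lambda Bu$.

As is customary, we work with reciprocals. Norms, angles and orthogonality refer to $\langle x,y\rangle=[Ax,y]$, in which both $A$ and $K=A^{-1}B$ are symmetric. The eigenvalues and Ritz values of $K$ are $\mu_i=1/\lambda_i$ and $\mu_i(H)=1/\lambda_i(H)$, in *descending* order.

An $m$-dimensional subspace $I^0$ is *admissible* if $\lambda_{m-1}(I^0)<\lambda_m$. In §§2–4 we fix such a subspace, put $\tau=\mu_{m-1}(I^0)>\mu_m$, and write $\mathcal S$ for the set of $m$-dimensional subspaces $H$ with $\mu_{m-1}(H)\ge\tau$. Let

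$$\chi=\frac{\tau-\mu_m}{\mu_0-\mu_m},\qquad \delta=1-\frac{\mu_m}{\tau},\qquad \gamma(\xi)=\frac{4\xi}{(1+\xi)^2},\qquad \gamma_*=\gamma\Big(\frac{\chi\delta}{\kappa}\Big).$$

The function $\gamma$ increases on $[0,1]$ with slope at most $4$, and $\gamma(\xi_k)=1-q_k$.

Let $I$ be the invariant subspace of $\mu_0,\dots,\mu_{m-1}$, with orthonormal eigenvectors $v_0,\dots,v_{m-1}$. Let $P$ and $Q$ be the orthogonal projectors onto $I$ and $I^\perp$. A unit vector $x\in H\in\mathcal S$ satisfies $\tau\le\mu_0\|Px\|^2+\mu_m\|Qx\|^2$. Hence the largest angle $\Theta$ between $H$ and $I$ satisfies

$$\cos^2\Theta\ge\chi, \tag{2.1}$$

and $H=\{x+Ex:x\in I\}$ for a linear map $E:I\to I^\perp$ of norm $\tan\Theta$.

We measure the error by $\Delta(H)=\sum_{i<m}(\mu_i-\mu_i(H))$. On $\mathcal S$,

$$\lambda_0^2\,\Delta(H)\le\sum_{i<m}(\lambda_i(H)-\lambda_i)\le\lambda_m^2\,\Delta(H). \tag{2.2}$$

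The singular value decomposition of $E$ gives an orthonormal basis $\cos\Theta_i\,f_i+\sin\Theta_i\,f_i'$ of $H$, where the $f_i$ form an orthonormal basis of $I$ and the $f_i'\in I^\perp$ are unit vectors. Taking traces,

$$\Delta(H)=\sum_{i<m}\omega_i\sin^2\Theta_i,\qquad \omega_i=\langle Kf_i,f_i\rangle-\langle Kf_i',f_i'\rangle\ge\tau-\mu_m. \tag{2.3}$$

Finally, for $\tau\le t\le\mu_0$ we define

$$M_t(x,y)=\langle(K-t)x,y\rangle,\qquad (x,y)_t=\langle(t-K)Qx,Qy\rangle,$$

and write $M_t(x)=M_t(x,x)$ and $|x|_t^2=(x,x)_t$. Then

$$M_t(x)=M_t(Px)-|x|_t^2,\qquad (t-\mu_m)\|Qx\|^2\le|x|_t^2\le t\|Qx\|^2, \tag{2.4}$$

and $M_t(x,z)=-(x,z)_t$ whenever $z\in I^\perp$.

## 3. The SER method in the natural order

To *relax* the number $k$ in $H\in\mathcal S$, take a unit Ritz vector $u$ for $t=\mu_k(H)$, with residual $r$. Form $\tilde H=H+\operatorname{span}\{r\}$, and let $H'$ be the span of the first $m$ Ritz vectors of $\tilde H$. If $r=0$ then $H'=H$ and we call the step *idle*; otherwise it is *active*.

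A multiple Ritz value leaves a choice of $u$. We allow any choice, provided that a vector with non-zero residual is taken when there is one. Without such a proviso an exact eigenvector could be selected at every step.

By the interlacing theorem (Parlett 1998),

$$\mu_i(H)\le\mu_i(H')\le\mu_i,\qquad \mu_{i+1}(H')\le\mu_i(H). \tag{3.1}$$

Thus $H'\in\mathcal S$, and the Ritz value discarded in an active step is at most $\mu_m$.

SER obtains $I^{n+1}$ from $I^n$ by relaxing $k_n$. The order is *cyclic* if $k_n=\pi(n\bmod m)$ for a permutation $\pi$ of $\{0,\dots,m-1\}$. We identify cyclic orders that differ by a shift in $n$. A *natural sweep* consists of $m$ consecutive steps with numbers $0,1,\dots,m-1$, and the *natural order* is $k_n=n\bmod m$.

**Lemma 3.1.** *Let $u$ be a unit Ritz vector of $H\in\mathcal S$ with Ritz value $t$, and let $s=(K-t)u$. Then*

$$\|Ps\|^2\le t\tan^2\Theta\,|u|_t^2,$$

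*and $s=0$ if and only if $|u|_t=0$. If $s\ne0$, then $\tilde H=H\oplus\operatorname{span}\{z\}$ for some $z\in I^\perp$ with $|z|_t=1$ and*

$$(u,z)_t^2\ge\gamma(\xi)|u|_t^2\ge\gamma_*|u|_t^2,\qquad \xi=\frac{\cos^2\Theta}{\kappa}\Big(1-\frac{\mu_m}{t}\Big). \tag{3.2}$$

*Proof.* Let $J=Q-EP:\mathbb R^N\to I^\perp$ be the projection along $H$. Let $D$ be the restriction of $t-K$ to $I^\perp$, and let $e=Qu$. Since $s\perp H$ and $Qs=-De$,

$$s=-J^*De=-De+E^*De.$$

This proves the first two assertions, because $\|De\|^2\le t|u|_t^2$.

The residual is $r=-As/t$. Therefore $\tilde H$ is spanned by $H$ and $TDe$, where $T=JAJ^*$. The operator $T$ is symmetric on $I^\perp$, with spectrum in $[\alpha_0,\alpha^0/\cos^2\Theta]$. Hence $TD$ is symmetric in $(\cdot,\cdot)_t$, with spectrum in $[\alpha_0(t-\mu_m),\ \alpha^0t/\cos^2\Theta]$. The Kantorovich inequality gives

$$(TDe,e)_t^2\ge\gamma(\xi)\,|TDe|_t^2\,|e|_t^2.$$

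Take $z=TDe/|TDe|_t$, and use (2.1) for the second inequality in (3.2). ■

We cannot follow individual Ritz vectors through a sweep, so we follow subspaces instead. For $C\ge0$, call a subspace $V$ *$(t,C)$-good* if

$$M_t(x)\ge0\quad\text{and}\quad|x|_t^2\le C\,M_t(x)\qquad\text{for all }x\in V.$$

Call it *strictly* good if, in addition, $M_t(x)>0$ for $x\neq0$. A $(t,C)$-good subspace is $(t',C')$-good for $\tau\le t'\le t$ and $C'\ge C$, and strictly so if $t'<t$.

**Lemma 3.2.** *Consider an active step that relaxes $k$ in $H\in\mathcal S$.*

(i) *If $t=\mu_k(H)$ and $V\subset H$ is strictly $(t,C)$-good, then $\tilde H$ contains a strictly $\big(t,(C+1)/\gamma_*-1\big)$-good subspace of dimension $\dim V+1$.*

(ii) *For any $t\in[\tau,\mu_0]$, the orthogonal projection onto $H'$ of a (strictly) $(t,C)$-good subspace $V\subset\tilde H$ is (strictly) $(t,C+1/\delta)$-good and has the same dimension.*

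*Proof.* (i) Take $u$ and $z$ from lemma 3.1, and put $\Pi x=x-(x,z)_t\,z$. For $p\in V$ and $a\in\mathbb R$, let $x=p+au$ and $\ell=(x,z)_t$. Since $M_t(u,\cdot)$ vanishes on $H$,

$$M_t(\Pi x)=M_t(x)+\ell^2=M_t(p)+\ell^2.$$

As $(u,z)_t\ne0$, this is positive unless $p=0$ and $a=0$. So the vectors $\Pi x$ form a subspace of $\tilde H$ of dimension $\dim V+1$.

Put $\beta^2=1/\gamma_*-1$ and $w=\Pi u/(u,z)_t$. Then $|w|_t\le\beta$ by (3.2), and $\Pi x=\Pi p+(\ell-(p,z)_t)w$. Since $|p|_t^2=|\Pi p|_t^2+(p,z)_t^2$, the Cauchy–Schwarz inequality gives

$$|\Pi x|_t\le\sqrt{1+\beta^2}\,|p|_t+\beta|\ell|.$$

A second application gives $|\Pi x|_t^2\le\big(C(1+\beta^2)+\beta^2\big)\big(M_t(p)+\ell^2\big)$, as required.

(ii) Let $y$ be the discarded unit Ritz vector and $\sigma\le\mu_m$ its Ritz value. Write $x\in V$ as $x'+ay$ with $x'\in H'$. Then

$$M_t(x')=M_t(x)+(t-\sigma)a^2\ge M_t(x)+\delta ta^2,\qquad |x'|_t\le|x|_t+\sqrt t\,|a|.$$

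Hence $|x'|_t^2\le(C+1/\delta)M_t(x')$. The first inequality also shows that strictness is preserved and that $x'=0$ forces $x=0$. ■

**Theorem 3.3.** *If a natural sweep takes $H_0\in\mathcal S$ to $H_m$, then*

$$\Delta(H_m)\le\nu\,\Delta(H_0),\qquad \nu=1-\frac{\chi\,\gamma_*^{\,m}}{4m+1}. \tag{3.3}$$

*Proof.* Let $H_k$ be the subspace in which $k$ is relaxed, and let $t_k=\mu_k(H_k)$. By (3.1),

$$t_0\ge t_1\ge\dots\ge t_{m-1},\qquad t_k\ge\mu_k(H_0). \tag{3.4}$$

The monotonicity of the $t_k$ is the property that distinguishes the natural order. Define

$$C_0=0,\qquad C_{k+1}=(C_k+1)/\gamma_*-1+1/\delta.$$

We claim that $H_{k+1}$ contains a $(t_k,C_{k+1})$-good subspace $V_{k+1}$ of dimension $k+1$, which is strictly good if step $k$ is active. Put $V_0=\{0\}$ and argue by induction.

Suppose that step $k$ is active. By our convention on multiple Ritz values, an idle step $k-1$ with $t_{k-1}=t_k$ would make step $k$ idle. So $k=0$, or step $k-1$ is active, or $t_{k-1}>t_k$. In each case $V_k$ is strictly $(t_k,C_k)$-good, and the two parts of lemma 3.2 produce $V_{k+1}$.

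Suppose that step $k$ is idle. Let $j$ be least such that steps $j,\dots,k$ are idle and $t_j=t_k$. Then $j=0$, or step $j-1$ is active, or $t_{j-1}>t_j$. So $V_j$ is strictly $(t_k,C_j)$-good. The subspace $H_j=H_{k+1}$ contains a $(k-j+1)$-dimensional space $Z$ of eigenvectors for $t_k$. Adding an element of $Z$ to a vector changes neither $M_{t_k}$ nor $|\cdot|_{t_k}$. Hence $V_j\cap Z=\{0\}$, and we take $V_{k+1}=V_j\oplus Z$. This proves the claim.

Put $C=C_m$. Since $C_{i+1}\ge C_i+1/\delta$, lemma 3.2(ii) carries each $V_{k+1}$ through the remaining steps. Thus, for every $k$, the subspace $H_m$ contains a $(t_k,C)$-good subspace of dimension $k+1$.

We now magnify the error of $H_m$ by the map $S=P+\sqrt{1+1/C}\,Q$. By (2.4), on the good subspace just found,

$$M_{t_k}(Sx)=M_{t_k}(x)-|x|_{t_k}^2/C\ge0.$$

The minimax principle and (3.4) give $\mu_k(SH_m)\ge\mu_k(H_0)$ for every $k$. Hence $SH_m\in\mathcal S$ and $\Delta(SH_m)\le\Delta(H_0)$.

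In (2.3), the map $S$ leaves $f_i$, $f_i'$ and $\omega_i$ unchanged and multiplies $\tan^2\Theta_i$ by $1+1/C$. Therefore

$$\sin^2\Theta_i(H_m)=\Big(1-\frac{\cos^2\Theta_i(H_m)}{C+1}\Big)\sin^2\Theta_i(SH_m),$$

and (2.1) gives $\Delta(H_m)\le\big(1-\chi/(C+1)\big)\Delta(H_0)$. Finally, since $\gamma_*\le4\delta$,

$$C+1=\gamma_*^{-m}+\delta^{-1}\sum_{i<m}\gamma_*^{-i}\le(4m+1)\gamma_*^{-m}.\qquad■$$

No step increases $\Delta$, so (2.3) yields the following.

**Corollary 3.4.** *If $I^0$ is admissible and $(k_n)$ contains infinitely many natural sweeps, then $I^n\to I$ and $\lambda_k(I^n)\to\lambda_k$ for all $k<m$. This applies to the natural order and to alternating forward and backward sweeps.*

## 4. Convergence estimate

The factor $\nu$ is crude, but it holds uniformly. We use it to cross the ranges in which the error is comparable with a distance between two wanted eigenvalues. Outside these ranges a sweep contracts at essentially the rate (1.2).

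Throughout this section we scale $B$ so that $\mu_0=1$. The letter $c$ denotes positive constants depending only on

$$m,\qquad\kappa,\qquad\lambda_0/\lambda_m,\qquad\lambda_{m-1}(I^0)/\lambda_m. \tag{4.1}$$

We write $d_{kj}=\mu_k-\mu_j$ for $k<j<m$. Terms with $d_{kj}=0$ are omitted from sums.

**Lemma 4.1.** *Let $H\in\mathcal S$ and $\Delta\ge\Delta(H)$, and relax $k$. Put*

$$\varepsilon=\mu_k-\mu_k(H),\qquad G=\sum_{i\le k}(\mu_i(H')-\mu_i(H)).$$

*Then*

$$\varepsilon-G\le q_k\varepsilon+c\Delta^2+c\sum_{k<j<m}\min\{d_{kj},\Delta^2/d_{kj}\}. \tag{4.2}$$

*If $d\in(0,1]$, $d\ge2\Delta$, and all non-zero $d_{kj}$ are at least $d$, then*

$$\varepsilon-G\le(q_k+c\Delta/d)\,\varepsilon. \tag{4.3}$$

*Proof.* Let $u$ be the relaxed vector and $t=\mu_k(H)$. By (2.3) and (2.4), $|u|_t^2\le\sin^2\Theta\le c\Delta$. We first show that

$$G\ge(1-q_k-c\Delta)\,|u|_t^2. \tag{4.4}$$

Since $G\ge0$, we may assume that the step is active and that $c\Delta$ is small. Take $z$ from lemma 3.1 and put $\ell=(u,z)_t$. In (3.2) we have $\xi\ge\xi_k-c\Delta$, so

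$$\ell^2\ge(1-q_k-c\Delta)|u|_t^2.$$

Complete $u$ to an orthonormal Ritz basis of $H$ in which it has number $k$, and let $U$ be the span of the preceding $k$ vectors. Let $h$ be the orthogonal projection of $z$ onto $U$. We have $\|z\|\le c$ and $\|h\|\le\sin\Theta\,\|z\|$, and hence $|h|_t\le\sin\Theta\,\|h\|\le c\Delta$.

The vector $x=u-\ell z+\ell h$ is the orthogonal projection of $u-\ell z$ onto $U^\perp$. Since $M_t(h)\ge0$ and $|\ell|\le\sin\Theta$,

$$M_t(x)=\ell^2\big(1+2(z,h)_t+M_t(h)\big)\ge(1-c\Delta)\ell^2,\qquad \|x\|^2\le\|u-\ell z\|^2\le1+c\Delta.$$

The trace of $K$ compressed to $U+\operatorname{span}\{x\}\subset\tilde H$ is at most $\sum_{i\le k}\mu_i(H')$. Thus $G\ge M_t(x)/\|x\|^2$, which proves (4.4).

Next let $a_j=\langle u,v_j\rangle$. From $M_t(u)=0$ and (2.4),

$$|u|_t^2=\sum_{j<m}(\mu_j-t)a_j^2\ge(1-c\Delta)\varepsilon-\sum_{k<j<m}d_{kj}a_j^2. \tag{4.5}$$

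If $d_{kj}\ge2\Delta$, then $t-\mu_j\ge d_{kj}/2$. With $s=(K-t)u$ we have $\langle s,v_j\rangle=(\mu_j-t)a_j$, so lemma 3.1 gives

$$d_{kj}a_j^2\le4\|Ps\|^2/d_{kj}\le c\Delta|u|_t^2/d_{kj}. \tag{4.6}$$

For smaller $d_{kj}$ we use $a_j^2\le1$. In both cases $d_{kj}a_j^2\le c\min\{d_{kj},\Delta^2/d_{kj}\}$. Now (4.2) follows from (4.4) and (4.5), because $\varepsilon$ and $|u|_t^2$ are at most $c\Delta$.

Under the additional hypothesis, (4.5) and (4.6) give $|u|_t^2\ge(1-c\Delta/d)\varepsilon$. Together with (4.4) and $G\ge0$, this gives (4.3). ■

**Theorem 4.2.** *Let $I^0$ be admissible and $k_n=n\bmod m$. Then for all $l\ge0$,*

$$\sum_{i<m}\big(\lambda_i(I^{lm})-\lambda_i\big)\le c\,q_{m-1}^{\,l}\sum_{i<m}\big(\lambda_i(I^0)-\lambda_i\big), \tag{4.7}$$

*where $c$ depends only on the quantities* (4.1). *Moreover, for each $k<m$,*

$$\lambda_k(I^{lm})-\lambda_k=O(q_k^{\,l})\qquad\text{as }l\to\infty, \tag{4.8}$$

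*where the implied constant may also depend on the distances between distinct wanted eigenvalues.*

*Proof.* Write $\Delta^{(p)}(H)=\sum_{i\le p}(\mu_i-\mu_i(H))$ and $\Delta_l=\Delta(I^{lm})$. We may assume that all $\Delta_l>0$.

Consider the sweep $H_0=I^{lm},\dots,H_m=I^{(l+1)m}$. Let $\varepsilon_k$ and $G_k$ be the quantities of lemma 4.1 at step $k$. By definition,

$$\Delta^{(k)}(H_{k+1})=\Delta^{(k-1)}(H_k)+\varepsilon_k-G_k,$$

with $\Delta^{(-1)}=0$. Telescoping and using (3.1), we obtain

$$\Delta^{(p)}(H_m)\le\sum_{k\le p}(\varepsilon_k-G_k),\qquad \sum_{k\le p}\varepsilon_k\le\Delta^{(p)}(H_0). \tag{4.9}$$

Take $p=m-1$ and apply (4.2) with $\Delta=\Delta_l$. Since $q_k\le q_{m-1}$ and $q_{m-1}\ge\mu_m^2/4$,

$$\Delta_{l+1}\le q_{m-1}(1+c\psi_l)\Delta_l,\qquad \psi_l=\Delta_l+\sum_{k<j<m}\min\Big\{\frac{d_{kj}}{\Delta_l},\frac{\Delta_l}{d_{kj}}\Big\}.$$

By theorem 3.3, $\Delta_{l+1}\le\nu\Delta_l$. For any $d>0$, splitting the sum where $\Delta_l$ passes $d$ gives two geometric series, so

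$$\sum_l\min\{d/\Delta_l,\ \Delta_l/d\}\le\frac2{1-\nu}.$$

This bound does not depend on $d$. Since $\Delta_0\le m$, we get $\sum_l\psi_l\le(m+m^2)/(1-\nu)$. Thus $\prod_l(1+c\psi_l)$ is bounded in terms of (4.1), and (4.7) follows from (2.2).

For (4.8), let $d$ be the least non-zero $d_{kj}$, or $d=1$ if there is none. Once $2\Delta_l\le d$, (4.3) and (4.9) give

$$\Delta^{(p)}(I^{(l+1)m})\le(q_p+c\Delta_l/d)\,\Delta^{(p)}(I^{lm}).$$

As $\sum_l\Delta_l<\infty$, it follows that $\Delta^{(p)}(I^{lm})=O(q_p^l)$. ■

**Remark 4.3.** The factor $q_k$ is the sharp single-vector factor of Neymeyr (2012, theorem 1.2), with $\lambda_m$ in place of the next eigenvalue and the largest eigenvalue taken to infinity. For small $\xi_k$ it is about $1-4\xi_k$, compared with $1-\xi_k$ in OX, and it does not deteriorate with the multiplicity.

## 5. Examples

In the examples $A$ and $K$ are block diagonal, and $I^n$ is a direct sum of subspaces of the blocks. As long as $I^n$ is admissible with simple Ritz values, each Ritz vector and its residual lie in one block. A step then changes only that block, and the discarded vector belongs to it.

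Adding a multiple of the identity to $K$ changes neither the Ritz vectors nor the directions $A(K-t)u$. We may therefore work with an indefinite $K$ and shift it at the end.

We use the stable manifold theorem in the following form (Shub 1987, theorem III.7). Let $F$ be a smooth local diffeomorphism fixing $x_*$. Then there is a smooth forward invariant disc $W$ through $x_*$, tangent there to the spectral subspace of $DF(x_*)$ for the eigenvalues of modulus less than one. The next lemma is a standard consequence.

**Lemma 5.1.** *Suppose that $DF(x_*)$ has a simple eigenvalue $\rho\in(0,1)$, with right and left eigenvectors $e$ and $e^*$ such that $e^*(e)=1$. Suppose that every other eigenvalue has modulus less than $\rho$ or at least one. Then for $x\in W$ near $x_*$,*

$$F^n(x)=x_*+\rho^n\big(\omega(x)e+o(1)\big),$$

*where $\omega$ is continuous and $\omega(x)=e^*(x-x_*)+O(\|x-x_*\|^2)$.*

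*Proof.* Represent $W$ as a graph over its tangent space, with $x_*=0$. In these coordinates $x_{n+1}=Lx_n+R(x_n)$, where $R(x)=O(\|x\|^2)$ and $(L/\rho)^n\to e\,e^*$. Fix $\rho<\rho_1<\sqrt\rho$. Then $\|x_n\|=O(\rho_1^n\|x_0\|)$ for small $x_0$, and

$$\rho^{-n}x_n=(L/\rho)^nx_0+\sum_{i<n}(L/\rho)^{n-1-i}\rho^{-i-1}R(x_i).$$

The $i$th term of the sum is $O\big((\rho_1^2/\rho)^i\|x_0\|^2\big)$, uniformly in $n$. Let $n\to\infty$. ■

Our first block realizes the classical zigzag of steepest descent (Akaike 1959).

**Lemma 5.2.** *Let $m=1$, $K=\operatorname{diag}(\mu,\mu-n_1,\mu-n_2)$ with $0<n_1<n_2$, and $A=\operatorname{diag}(1,1,\kappa)$. Put $\xi=n_1/(\kappa n_2)$. For every sufficiently small $a>0$ there is a starting vector for which*

$$\mu-\mu_0(I^n)\sim a\Big(\frac{1-\xi}{1+\xi}\Big)^{2n}.$$

*Proof.* In the orthonormal eigenbasis write $u=(1,h,h\phi)$. Put $\sigma_1=n_1$ and $\sigma_2=\kappa n_2$. The residual divided by $h$ is analytic in $(h,\phi)$, and at $h=0$ it is parallel to $(0,\sigma_1,\sigma_2\phi)$. So the next Ritz vector is $(1,he_1,he_2)$ with $e_1,e_2$ analytic. At $h=0$ the Galerkin condition reads

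$$(e_1,e_2)=(1,\phi)-\vartheta\,(\sigma_1,\sigma_2\phi),\qquad n_1\sigma_1e_1+n_2\sigma_2\phi e_2=0.$$

Thus $-e_2/e_1=\phi_*^2/\phi$, where $\phi_*=(n_1\sigma_1/(n_2\sigma_2))^{1/2}$. At $\phi=\phi_*$ we have $\vartheta=2/(\sigma_1+\sigma_2)$ and $e_1=(1-\xi)/(1+\xi)$.

The step followed by a change of sign of the last coordinate is therefore the map $F(h,\phi)=(he_1,-e_2/e_1)$. It fixes $(0,\phi_*)$, with eigenvalues $(1-\xi)/(1+\xi)$ and $-1$, and its stable curve is transversal to $h=0$. On this curve the function $\omega$ of lemma 5.1 takes all small values. It remains to note that the error in the Ritz value is $h^2(n_1+n_2\phi^2)(1+O(h^2))$. ■

**Proposition 5.3.** *Given $k<m$, $\kappa\ge1$, values $0<\lambda_k<\lambda_m$ and $0<q<q_k$, there are a problem with these data and an admissible $I^0$ for which the natural order gives $q^{-l}(\lambda_k(I^{lm})-\lambda_k)\to\infty$.*

*Proof.* In lemma 5.2 take $\mu=\mu_k$, $n_1=\mu_k-\mu_m$, and $n_2<\mu_k$ so close to $\mu_k$ that $((1-\xi)/(1+\xi))^2>q$. Adjoin $m-1$ one-dimensional blocks, on which $A=1$, and include them in $I^0$. Give them distinct eigenvalues, $k$ of them above $\mu_k$ and the rest in $(\mu_m,\mu_k)$. For a sufficiently accurate start, each sweep performs exactly one step of lemma 5.2. ■

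Our second block contains a Ritz vector that is never relaxed and whose Ritz value nevertheless increases at a regular rate. Let $A$ be the identity on a space with orthonormal basis $v,b_*,f,p,p'$, and let

$$Kv=0,\quad Kb_*=2b_*+f,\quad Kf=b_*-f,\quad Kp=-2p+p',\quad Kp'=p-2p'. \tag{5.1}$$

The eigenvalues of $K$ are $(1+\sqrt{13})/2$, $0$, $-1$, $(1-\sqrt{13})/2$ and $-3$. The vector $b_*$ has Rayleigh quotient $2$ and is not an eigenvector.

The polynomial

$$\lambda^3-\tfrac34\lambda^2+\tfrac14\lambda-\tfrac14 \tag{5.2}$$

is strictly increasing and has a root $\rho\in(\frac34,1)$. Its two complex roots have squared modulus $1/(4\rho)<\rho^2$.

**Lemma 5.4.** *For* (5.1) *there is a two-dimensional subspace such that repeated relaxation of its second Ritz vector produces unit Ritz vectors $b_n\to b_*$ and $u_n\to v$, with every step active and*

$$2-\langle Kb_n,b_n\rangle\sim\beta\rho^{2n}\qquad\text{for some }\beta>0.$$

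*Proof.* We first choose coordinates in which a step is analytic. The operator $K$ is invertible on $X=v^\perp$. For small $h$ and a unit vector $s\in X$ near $p$, put $u=v+hK^{-1}s$. Its Rayleigh quotient $\theta$ is $O(h^2)$, and

$$(K-\theta)u=h\big(s-(\theta/h)u\big).$$

Let $z$ be the normalization of $s-(\theta/h)u$. It is analytic in $(h,s)$, orthogonal to $u$, and equal to $s$ at $h=0$. A *state* is a triple $(h,s,b)$, where $b$ is a unit vector near $b_*$ orthogonal to $u$ and $z$. The states form a six-dimensional analytic manifold. For $h\ne0$, the vectors $b$ and $u$ are the Ritz vectors of their span, and relaxing $u$ is the Rayleigh–Ritz procedure in $\operatorname{span}\{u,b,z\}$.

The projected matrix is close to $\operatorname{diag}(0,2,-2)$, so the new Ritz vectors $u'$ and $b'$ depend analytically on the state, also at $h=0$. Since $u'=v$ at $h=0$, we can normalize $u'$ as $v+hK^{-1}s'$ with $s'\in X$ analytic. The new state is $(h\|s'\|,\,s'/\|s'\|,\,b')$.

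At $h=0$, the vector $b'$ is the first Ritz vector in $\operatorname{span}\{b,s\}$, and the Galerkin condition for $u'$ becomes

$$s'=s+Kw,\qquad w\in\operatorname{span}\{b,s\},\qquad s'\perp b,\ s. \tag{5.3}$$

For $(b,s)=(b_*,p)$ this gives $b'=b_*$ and $s'=p'/2$. Let $F$ be the step followed by the interchange of $p$ and $p'$, which is an isometry commuting with $K$. Then $x_*=(0,p,b_*)$ is a fixed point of $F$. The set $h=0$ is invariant, and the multiplier of $h$ is $\frac12$.

We compute $DF(x_*)$ on $h=0$. To first order, write

$$b=b_*+xf+y_1p+y_2p',\qquad s=p+x'p'+\zeta f-y_1b_*.$$

To the same order, $\langle Kb,b\rangle=2+2x$, $\langle Ks,s\rangle=-2+2x'$ and

$$\eta:=\langle Kb,s\rangle=-4y_1+y_2+\zeta.$$

Hence $b'=b+\frac14\eta s$, and (5.3) gives $w=-\frac14\eta b+\frac12(1+x')s$. Substitution yields

$$b'=b_*+xf+\tfrac14(y_2+\zeta)p+y_2p',$$

$$2s'=(1+x')p'-x'p+\big(y_1-\tfrac12y_2+\tfrac12\zeta\big)f-y_2b_*.$$

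After normalization and the interchange, $x\mapsto x$, $x'\mapsto-x'$ and

$$\begin{pmatrix}y_1\\y_2\\\zeta\end{pmatrix}\mapsto\begin{pmatrix}0&1&0\\0&\frac14&\frac14\\1&-\frac12&\frac12\end{pmatrix}\begin{pmatrix}y_1\\y_2\\\zeta\end{pmatrix}.$$

The characteristic polynomial of this matrix is (5.2). So the eigenvalues of $DF(x_*)$ are $1$, $-1$, $\frac12$ and the roots of (5.2), and lemma 5.1 applies. The eigenvector for $\rho$ is tangent to $h=0$ and has

$$(y_1,y_2,\zeta)=(1,\ \rho,\ 4\rho^2-\rho),\qquad \eta=4(\rho^2-1)\ne0.$$

Neither $e^*$ nor the differential of $h$ vanishes identically on the tangent space of $W$. We can therefore choose a state in $W$ with $h\ne0$ and $\omega\ne0$. Along its orbit $h_n\ne0$, $u_n\to v$ and $b_n\to b_*$. Moreover, $\eta_n=\langle Kb_n,z_n\rangle$ is asymptotic to a non-zero multiple of $\rho^n$.

Put $\beta_n=\langle Kb_n,b_n\rangle$. The characteristic equation of the projected $3\times3$ matrix gives

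$$(\beta_{n+1}-\beta_n)\big(\beta_{n+1}-\langle Kz_n,z_n\rangle+O(h_n^2)\big)=\eta_n^2.$$

The second factor tends to $4$, and $\beta_n\to2$. Summing the increments from $n$ to infinity proves the lemma. ■

**Theorem 5.5.** *For every cyclic order other than the natural one, there exist a problem* (1.1) *with $N=m+5$, $\kappa=1$ and simple eigenvalues, an admissible $I^0$, and a number $j\le m-3$, such that:*

(i) *the Ritz values of every $I^n$ are simple;*

(ii) *the residual of the vector relaxed at step $n$ tends to zero;*

(iii) *both $\lambda_j(I^n)$ and $\lambda_{j+1}(I^n)$ tend to $\lambda_{j+1}>\lambda_j$, and $I^n$ tends to a subspace that is not invariant.*

*Proof.* Let $j\le m-2$ be the least number whose successor $i$ in the cycle is not $j+1$. The numbers $1,\dots,j$ already have predecessors, and $i=0$ would close the cycle too early. Hence $i\ge j+2$. In each period beginning with $j$, the numbers $j$, $i$, $j+1$ are therefore relaxed in this order.

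Let $A$ be the identity, and let $K$ be the direct sum of the following blocks:

- the block (5.1);
- the block of lemma 5.2 with $\kappa=1$, $\mu=2$ and $n_1=4$, where $n_2$ is chosen so that $((1-\xi)/(1+\xi))^2=\rho$ (this gives $n_2>50$);
- $m-3$ one-dimensional blocks with distinct eigenvalues, of which $j$ lie in $(3,4)$, $i-j-2$ lie in $(\frac12,1)$, and $m-1-i$ lie in $(-\frac34,-\frac12)$.

All eigenvalues are simple, and

$$\mu_j=\frac{1+\sqrt{13}}2,\qquad\mu_{j+1}=2,\qquad\mu_i=0,\qquad\mu_m=-1.$$

Take the sequence $(b_n,u_n)$ of lemma 5.4 in the first block. By dropping initial terms we can make $\beta$ as small as we please. Lemma 5.2 then provides a sequence $a_n$ in the second block with constant $a=\beta\sqrt\rho$. Denote the Ritz values of $b_n$ and $a_n$ by $2-\varepsilon^b_n$ and $2-\varepsilon^a_n$. Then

$$\varepsilon^b_n\sim\beta\rho^{2n},\qquad\varepsilon^a_n\sim\beta\rho^{\,n+1/2}.$$

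Drop $n_0$ further terms of the first sequence and $2n_0$ of the second. For large $n_0$, the Ritz values of $a_n$, $b_n$ and $u_n$ stay within $\frac14$ of their limits, and

$$\varepsilon^b_n>\varepsilon^a_{2n}>\varepsilon^a_{2n+1}>\varepsilon^b_{n+1}\qquad\text{for all }n\ge0. \tag{5.4}$$

Suppose that a period begins with the subspace spanned by $a_{2n}$, $b_n$, $u_n$ and the one-dimensional blocks. This subspace is admissible, and $u_n$ has number $i$. By (5.4), the active steps of the period are as follows.

| Number relaxed | Vector with number $j$ | Vector with number $j+1$ | Effect of the step |
|---|---|---|---|
| $j$ | $a_{2n}$ | $b_n$ | $a_{2n}\to a_{2n+1}$ |
| $i$ | $a_{2n+1}$ | $b_n$ | $(b_n,u_n)\to(b_{n+1},u_{n+1})$ |
| $j+1$ | $b_{n+1}$ | $a_{2n+1}$ | $a_{2n+1}\to a_{2n+2}$ |

All other steps are idle. The next period thus begins in the same configuration, with $n+1$ in place of $n$. If the prescribed order does not begin with $j$, take as $I^0$ the subspace reached at the appropriate point of the first period.

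The vector $b_n$ is never relaxed, and the relaxed vectors approach eigenvectors. The Ritz values with numbers $j$ and $j+1$ both tend to $\mu_{j+1}$. The limiting subspace contains $b_*$ and is orthogonal to $f=Kb_*-2b_*$, so it is not invariant. Finally, take $B$ to be $K$ plus $n_2$ times the identity, which is positive definite. ■

The smallest instance is the backward order $2,1,0$ on an $8\times8$ problem. Combining theorem 5.5 with corollary 3.4 answers our question.

**Corollary 5.6.** *SER with a cyclic order converges to the $m$ smallest eigenvalues for every problem* (1.1) *and every admissible initial subspace if and only if the order is the natural one.*

## Epilegomena

Sweeping upwards through the Ritz values suffices for convergence from admissible subspaces and attains the sharp steepest descent factor. In any other cyclic order, a poor vector can change its number just before that number is called. Each number then passes a residual test at its own turn, although an eigenvalue is missing. A stopping test for such orders should therefore examine all residuals in the same subspace.

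Our examples are specially tuned, and we do not claim that permanent failure occurs on an open set of data. Long delays do. For $m=3$ every step of the example is active and all Ritz values are simple, so any finite number of steps depends continuously on $A$, $B$ and $I^0$.

Two questions remain. The quantity $1-\nu$ in (3.3) is exponentially small in $m$, which makes our constant in (4.7) very large, and we do not know how much of this loss is necessary. We have also not classified periodic orders with repeated numbers, beyond the sufficient condition of corollary 3.4.
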